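\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Taxing the Richest under Negative Drift:\\ Loss of Optimality and a Sharp Collapse Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Yan showed that, in a mean-field system of banks with driftless Brownian reserves, default losses are best charged to the richest survivors. We prove that zero is the smallest constant drift for which this cutoff rule is optimal at all horizons. Each default costs $\alpha$, and the initial law is compactly supported with mean larger than $\alpha$. For non-negative drift, the rule remains optimal for all non-decreasing concave payoffs. For drift $-\beta<0$, the best survival probability at time $T$ has order $T^{-3/2}e^{-\beta^2T/2}$, and the rule fails at large horizons in one of two ways, separated by an explicit constant $c_*\approx0.170$. If $\alpha\beta>c_*$, it cannot fund the losses beyond a finite time, however large the initial capital. If $\alpha\beta\le c_*$, it reaches every horizon from some initial laws, but it is suboptimal by an exponential factor, and we determine the best exponent it can achieve. The proofs use a comparison in hazard-rate order and a competing allocation that charges the poorest banks.
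\end{abstract}

\section{Introduction}

\subsection{The problem and main results}
When a bank fails and no outside money is available, the remaining banks have to pay for it. Guo and Yan~\cite{GY} asked how a planner should divide this bill. For reserves that move as Brownian motions, their answer depends neither on the horizon nor on the planner's concave objective: all reserves are capped at a common level, chosen so that the proceeds equal the losses. We ask how far this principle extends when reserves have a trend, as they do in a growing or a shrinking economy. It survives every upward trend and no downward trend, however slight.

We keep the admissible class of \cite{GY} and add a constant drift $-\beta$, where $\beta\in\RR$. The reserve of a typical bank is
\[
X_t=X_0+B_{t\wedge\tau}-\beta(t\wedge\tau)-L_t,
\]
where $\tau$ is the time at which $X$ reaches zero and $L$ is the total amount charged to the bank. The planner chooses $L$ subject to the exact balance
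\begin{equation}\label{eq:balance}
\EE[L_t]=\alpha\,\PP[\tau\le t],\qquad 0\le t\le T,
\end{equation}
in which $\alpha>0$ is the cost of a default. A \emph{payoff} is a non-constant, non-decreasing, concave function $f$ on $[0,\infty)$, normalized by $f(0)=0$. The survival indicator $\bone_{(0,\infty)}$ is an example. We write $V_f(T)$ for the supremum of $\EE[f(X_T)]$ over admissible allocations. Our hypothesis on the initial law is the one in \cite{GY}.

\begin{assumption}\label{ass}
The law $\mu_0$ of $X_0$ is carried by $(0,\infty)$, has $b:=\sup\operatorname{supp}\mu_0<\infty$, and has mean $m_0>\alpha$.
\end{assumption}

A \emph{cutoff system} is an admissible allocation that reflects the reserves downward at a deterministic boundary $\Lambda$ (Definition~\ref{def:cutoff}). Formally, the density of the survivors then solves
\begin{equation}\label{eq:FBP}
\begin{gathered}
\partial_tu=\tfrac12\partial_{xx}u+\beta\partial_xu\quad(0<x<\Lambda_t),\qquad u(t,0)=0,\\
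\tfrac12\partial_xu(t,\Lambda_t)=-(\beta+\dot\Lambda_t)\,u(t,\Lambda_t),\qquad u(t,\Lambda_t)=\alpha\,\partial_xu(t,0).
\end{gathered}
\end{equation}
For $\beta=0$ this is the free-boundary problem of \cite{GY}. We only require $\Lambda$ to be lower semicontinuous. Our negative results apply to every cutoff system, so they do not depend on uniqueness or regularity for \eqref{eq:FBP}.

\paragraph{The range of the cutoff principle.}
Let Assumption~\ref{ass} hold. If $\beta\le0$, one cutoff system is optimal for all payoffs (Theorem~\ref{thm:positive}). If $\beta>0$, the problem is feasible on every horizon, and for every payoff
\[
V_f(T)\asymp T^{-3/2}e^{-\beta^2T/2},\qquad T\ge1
\]
(Theorem~\ref{thm:value}). This is the same order as in a system where defaults cost nothing. Cutoff systems fall far short of it, in a way governed by the constant
\begin{equation}\label{eq:cstar}
c_*:=\max_{\pi/2<\theta<\pi}\Psi(\theta)\approx0.170,\qquad \Psi(\theta):=-\cos\theta\;e^{\theta\cot\theta}.
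\end{equation}

\paragraph{Collapse above the threshold.}
If $\alpha\beta>c_*$, no cutoff system exists beyond a finite horizon, whatever the initial law in Assumption~\ref{ass}. We call this \emph{collapse}. If all banks start at $b$, it occurs at time $(1+o(1))\,b/\beta$ as $b\to\infty$ (Theorem~\ref{thm:cutoff}). For large $\alpha\beta$, we also give an initial law and a horizon that no cutoff system reaches, although another allocation keeps nearly all banks alive (Theorem~\ref{thm:example}).

\paragraph{An exponential loss below the threshold.}
If $0<\alpha\beta\le c_*$, let $\theta_+$ be the largest solution of $\Psi(\theta)=\alpha\beta$ in $(\pi/2,\pi)$, and set
\begin{equation}\label{eq:plus}
\ell_+:=-\frac{\theta_+\cot\theta_+}{\beta},\qquad \gamma_+:=\frac{\beta^2}{2\cos^2\theta_+}>\frac{\beta^2}{2}.
\end{equation}
The payoff of every cutoff system decays with exponential rate at least $\gamma_+$. This rate is attained by an explicit initial law and, when $\alpha\beta<c_*$, by all compactly supported laws on $[\ell_+,\infty)$ (Theorem~\ref{thm:cutoff}). The gap between the two rates closes very slowly. As $\alpha\beta\downarrow0$, we have $\theta_+\to\pi$ and $\beta\ell_+=\log(1/(\alpha\beta))+o(1)$, so
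\begin{equation}\label{eq:BD}
\gamma_+=\frac{\beta^2}{2}\Big(1+\frac{\theta_+^2}{(\beta\ell_+)^2}\Big)=\frac{\beta^2}{2}\Big(1+\frac{\pi^2+o(1)}{\log^2(\alpha\beta)}\Big).
\end{equation}

The reason for the failure is that, under a negative drift, every living bank consumes capital. The cutoff rule lets weak banks use up their reserves and then sends the bill to the banks with the best prospects. The increasing-concave comparison of \cite{GY} is no longer available, and we compare laws conditioned on survival in hazard-rate order instead. An upper bound on the reserves then gives a lower bound on the default rate. This forces a minimal rate of taxation, which in turn improves the bound on the reserves. The improvement can stop only at a level where a constant cap raises at least $\alpha$ per default, and no such level exists when $\alpha\beta>c_*$.

\paragraph{Organization of the paper.}
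Section~\ref{sec:cutoff} constructs cutoff systems and treats non-negative drift. Section~\ref{sec:long} analyzes them under negative drift. Section~\ref{sec:poor} builds the competing allocations and the example. Section~\ref{sec:further} lists open questions, and the Appendix proves a stability lemma for reflection.

\subsection{Related literature}

\paragraph{Loss allocation and default contagion.}
The closest work is \cite{GY}, which treats $\beta=0$. From it we take the model, the discrete cutoff scheme, the induction behind Theorem~\ref{thm:positive}, and the idea of adding the cumulative loss to the call function. We know of no earlier treatment of this allocation problem with a drift. When all survivors are charged alike, one obtains the contagion models of Hambly, Ledger, and S\o jmark~\cite{HLS} and of Nadtochiy and Shkolnikov~\cite{NS}, in which defaults can cascade. In Section~\ref{sec:poor} the planner sets off a similar cascade on purpose. Bayraktar, Guo, Tang, and Zhang~\cite{BGTZ} show that the sign of the drift determines how effective outside capital is. Their planner distributes a subsidy and does not choose who bears the losses.

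\paragraph{Quasi-stationarity and cutoff corrections.}
The term $\pi^2/\log^2$ in \eqref{eq:BD} has the form found by Brunet and Derrida~\cite{BD} for the speed of a front with a small cutoff, and it comes from the same damped sine profile. Groisman and Jonckheere~\cite{GJ} explain the correspondence between such fronts and the quasi-stationary laws of drifted Brownian motion; see also Tough~\cite{Tough}. Here the position of the cutoff is set by the flux at the opposite end of the interval, and this coupling produces the threshold $c_*$.

\paragraph{Duality, orders, and moving boundaries.}
By Siegmund duality~\cite{Siegmund}, a cutoff system is related to an inverse first-passage problem; see Ekstr\"om and Janson~\cite{EJ} for that problem. Our existence proof borrows Anulova's use of Hausdorff compactness for barriers~\cite{Anulova}. The hazard-rate order is described in \cite{SS}, and its preservation follows from the total positivity theorem of Karlin and McGregor~\cite{KM}. The quadratic barrier in Lemma~\ref{lem:support} is a classical device for obstacle problems; see Brezis and Friedman~\cite{BF}.

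\section{Cutoff Systems with Drift}\label{sec:cutoff}

\subsection{Admissible controls and reflection}
We work on a filtered probability space carrying an integrable initial state $X_0>0$, an independent Brownian motion $B$, and possibly further independent random variables. Put $Y_t:=X_0+B_t-\beta t$.

\begin{definition}[Admissible system]
An allocation $L$ is \emph{admissible on $[0,T]$} if it is adapted, c\`adl\`ag and non-decreasing with $L_0=0$, and the following hold:
\begin{enumerate}
\item $L$ is constant after $\tau:=\inf\{t\in[0,T]:Y_t-L_t\le0\}$, where $\inf\varnothing=\infty$;
\item each jump of $L$ leaves the reserve $X_t:=Y_{t\wedge\tau}-L_t$ strictly positive;
\item the balance \eqref{eq:balance} holds.
\end{enumerate}
\end{definition}

We use the notation
\[
p_t:=\PP[\tau>t],\quad q_t:=1-p_t,\quad m_t:=\EE[X_t],\quad r_t:=m_t-\alpha p_t,\quad C(t,x):=\EE[(X_t-x)^+].
\]
The \emph{surplus} $r_t$ is the capital that would remain after paying for the default of every survivor. For an admissible system, optional stopping gives
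\begin{equation}\label{eq:resource}
m_t=m_0-\beta\int_0^tp_s\,ds-\alpha q_t,\qquad r_t=r_0-\beta\,\EE[\tau\wedge t]\ge-\alpha p_t .
\end{equation}
Let $Z$ denote $Y$ absorbed at its first zero $\tau^0$, and set $S_tf(x):=\EE_x[f(Z_t)]$. Started from $x>0$, the variable $Z_t$ has on $(0,\infty)$ the density
\begin{equation}\label{eq:density}
y\longmapsto\sqrt{\frac{2}{\pi t}}\,\exp\Big(\beta(x-y)-\frac{\beta^2t}{2}-\frac{x^2+y^2}{2t}\Big)\sinh\frac{xy}{t}.
\end{equation}

\begin{definition}[Cutoff system]\label{def:cutoff}
A \emph{boundary} is a deterministic lower semicontinuous function $\Lambda:[0,T]\to(0,\infty]$. Set $K_t:=\max_{0\le s\le t}(Y_s-\Lambda_s)^+$ and
\begin{equation}\label{eq:reflection}
\widehat X_t:=Y_t-K_t=\min\Big\{Y_t,\ \min_{0\le s\le t}(\Lambda_s+Y_t-Y_s)\Big\}.
\end{equation}
Let $\tau$ be the first time at which $\widehat X\le0$, and put $L_t:=K_{t\wedge\tau}$ and $X_t:=\widehat X_{t\wedge\tau}$. We say that $X$ is \emph{reflected at $\Lambda$}. It is a \emph{cutoff system} if \eqref{eq:balance} holds.
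\end{definition}

The process $K$ is c\`adl\`ag, we have $X_t\le\Lambda_t$, and every jump lands on the boundary. Cutoff systems are therefore admissible. A boundary has a positive minimum, so \eqref{eq:reflection} gives $p_t>0$ for all $t\le T$. We will also use the following fact:
\begin{equation}\label{eq:flat}
\text{if $\Lambda\ge a$ near $t$ and $\widehat X_t<a$, then $K$ is constant near $t$.}
\end{equation}
Indeed, in this case $Y_s-\Lambda_s\le Y_s-a<K_t$ for all $s$ near $t$.

For boundaries bounded below by $\rho>0$, we write $\Lambda^n\to\Lambda$ if the epigraphs converge in the Hausdorff metric of the compact space $[0,T]\times[\rho,\infty]$. A limit of epigraphs is an epigraph, so every sequence of such boundaries has a convergent subsequence. The next lemma is proved in the Appendix.

\begin{lemma}[Stability of reflection]\label{lem:stability}
For a process reflected at any boundary, $p$ is continuous. Suppose that $\Lambda^n\to\Lambda$, and that uniformly bounded initial states $X_0^n>0$ converge almost surely to $X_0>0$. Drive all the processes by the same $B$. Then $p^n\to p$ uniformly on $[0,T]$. Moreover, $(X^n_t,L^n_t)\to(X_t,L_t)$ in $L^1$ for $t=T$ and for all but countably many $t<T$.
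\end{lemma}

\subsection{Construction by time discretization}
Let $\Delta=T/N$ and $t_n=n\Delta$. In the \emph{discrete scheme} of \cite{GY}, the reserve $X^\Delta$ evolves like $Z$ between grid times. At $t_n$, $n\ge1$, it is capped at the level $\kappa_n>0$ that solves
\begin{equation}\label{eq:scheme}
\EE\big[(X^\Delta_{t_n-}-\kappa_n)^+\big]=\alpha\big(p^\Delta_{t_{n-1}}-p^\Delta_{t_n}\big).
\end{equation}
Thus $X^\Delta$ is reflected at the boundary that equals $\kappa_n$ at $t_n$ and $\infty$ elsewhere. It satisfies \eqref{eq:balance} and \eqref{eq:resource} at grid times.

\begin{proposition}[Existence]\label{prop:existence}
Let Assumption~\ref{ass} hold. Suppose that, for some $\rho>0$ and all large $N$, the levels $\kappa_1,\dots,\kappa_N$ exist and are at least $\rho$. Then, along a subsequence, the discrete boundaries converge to the boundary of a cutoff system on $[0,T]$, and $\EE[f(X_T^\Delta)]\to\EE[f(X_T)]$ for every payoff $f$. The hypothesis holds whenever $\beta^+T<m_0-\alpha$.
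\end{proposition}

\begin{proof}
Pass to a convergent subsequence of boundaries. We have $\EE[L^\Delta_t]=\alpha q^\Delta_{\Delta\lfloor t/\Delta\rfloor}$, so Lemma~\ref{lem:stability} gives \eqref{eq:balance} at $T$ and on a dense set of times. Right-continuity extends it to $[0,T]$. A payoff is a multiple of $\bone_{(0,\infty)}$ plus a continuous function of at most linear growth, so the expected payoffs converge.

For the last assertion, the right-hand side of \eqref{eq:scheme} is positive. Hence a unique solution $\kappa_n>0$ exists if
\[
\EE[X^\Delta_{t_n-}]-\alpha\big(p^\Delta_{t_{n-1}}-p^\Delta_{t_n}\big)=m_0-\beta\int_0^{t_n}p_s^\Delta\,ds-\alpha q^\Delta_{t_n}
\]
is positive. This number is at least $m_0-\alpha-\beta^+T$. It equals the mean after the cap, so it is also a lower bound for $\kappa_n$.
\end{proof}

\subsection{Optimality for non-negative drift}

\begin{theorem}[Non-negative drift]\label{thm:positive}
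Let Assumption~\ref{ass} hold and let $\beta\le0$. For every $T>0$, there is a cutoff system on $[0,T]$ that attains $V_f(T)$ for all payoffs $f$.
\end{theorem}

\begin{proof}
We first check that $S_t$ maps payoffs to payoffs. For $\beta=0$ this is shown in \cite[proof of Lemma~2.4]{GY}. The shift $f\mapsto f(\,\cdot+|\beta|t/n)\bone_{(0,\infty)}$ also preserves payoffs. Alternate it $n$ times with the driftless semigroup at time $t/n$. This amounts to absorbing at zero the path $x+B_s+|\beta|(t/n)\lfloor ns/t\rfloor$, which converges uniformly to $Y$. Since $\PP_x[\min_{s\le t}Y_s=0]=0$ for $x>0$, the resulting payoffs converge pointwise to $S_tf$.

Let $\widetilde X$ be any admissible system. We show by induction that $p^\Delta\ge\widetilde p$ on $[0,t_n]$ and that $\EE[f(X^\Delta_{t_n})]\ge\EE[f(\widetilde X_{t_n})]$ for all payoffs. This is clear for $n=0$. If it holds for $n$, then for $0<s\le\Delta$,
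\begin{equation}\label{eq:induction}
\EE[f(\widetilde X_{t_n+s})]\le\EE[S_sf(\widetilde X_{t_n})]\le\EE[S_sf(X^\Delta_{t_n})]=\EE[f(X^\Delta_{(t_n+s)-})].
\end{equation}
In particular, $p^\Delta\ge\widetilde p$ on $[0,t_{n+1}]$. Because $\beta\le0$, identity \eqref{eq:resource} now gives $m^\Delta_{t_{n+1}}\ge\widetilde m_{t_{n+1}}$. It follows that
\[
\EE[X^\Delta_{t_{n+1}}\wedge a]\ge\EE[\widetilde X_{t_{n+1}}\wedge a],\qquad a>0.
\]
Indeed, for $a\le\kappa_{n+1}$ this is \eqref{eq:induction}, and for $a>\kappa_{n+1}$ the left-hand side is $m^\Delta_{t_{n+1}}$. These inequalities imply the one for general payoffs \cite[(2.8)]{GY}, which closes the induction. Proposition~\ref{prop:existence} completes the proof.
\end{proof}

\section{Long-Time Behavior under Negative Drift}\label{sec:long}
From now on, $\beta>0$.

\subsection{Constant boundaries and the main result}
For $\ell>0$, let $\theta\in(\pi/2,\pi)$ solve $-\theta\cot\theta=\beta\ell$. This defines an increasing bijection $\ell\mapsto\theta$. With $\omega:=\theta/\ell=-\beta\tan\theta$, set
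\begin{equation}\label{eq:QSD}
\gamma(\ell):=\frac{\beta^2+\omega^2}{2},\qquad u_\ell(x):=\frac{2\gamma(\ell)}{\omega}e^{-\beta x}\sin\omega x,\qquad A(\ell):=\frac{u_\ell(\ell)}{2\gamma(\ell)}=\frac{\Psi(\theta)}{\beta}.
\end{equation}
Let $\nu_\ell$ be the measure with density $u_\ell$ on $(0,\ell)$. The next lemma identifies $A(\ell)$ as the revenue per default of a constant cap at $\ell$.

\begin{lemma}[Quasi-stationary laws]\label{lem:QSD}
Let $X$ be reflected at the constant boundary $\ell$, with $0<X_0\le\ell$.
\begin{enumerate}
\item As $t\to\infty$, the law of $X_t$ given $\tau>t$ converges to $\nu_\ell$, and $-\dot p_t/p_t\to\gamma(\ell)$.
\item The mean of $\nu_\ell$ is $A(\ell)+\beta/\gamma(\ell)$. If $X_0\sim\nu_\ell$, then the conditional law is always $\nu_\ell$, $p_t=e^{-\gamma(\ell)t}$, and $\EE[L_t]=A(\ell)q_t$.
\item The function $A$ increases strictly from $0$ to $c_*/\beta$ and then decreases strictly to $0$.
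\end{enumerate}
\end{lemma}

\begin{proof}
A direct computation gives
\[
\tfrac12u_\ell''+\beta u_\ell'=-\gamma(\ell)u_\ell,\qquad u_\ell(0)=0,\qquad\tfrac12u_\ell'(\ell)+\beta u_\ell(\ell)=0.
\]
Integrating the equation against $1$ and against $x$ shows that $\nu_\ell$ has mass one and the stated mean. Being positive, $u_\ell$ is the principal eigenfunction of the forward operator of $X$. This is a regular Sturm--Liouville operator, and its eigenfunction expansion gives item 1 and the invariance in item 2. Optional stopping then yields
\[
\EE[L_t]=m_0-m_t-\beta\int_0^tp_s\,ds=\big(m_0-\beta/\gamma(\ell)\big)q_t=A(\ell)q_t.
\]
Finally, $\Psi$ tends to $0$ at both ends of $(\pi/2,\pi)$, and $\sin^2\theta\,(\log\Psi)'(\theta)=\sin2\theta-\tan\theta-\theta$ is strictly decreasing there.
\end{proof}

When $\alpha\beta\le c_*$, the number $\ell_+$ in \eqref{eq:plus} is thus the largest solution of $A(\ell)=\alpha$, and $\gamma_+=\gamma(\ell_+)$. Write $V_f^{\mathrm{cut}}(T)$ for the supremum of $\EE[f(X_T)]$ over cutoff systems on $[0,T]$.

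\begin{theorem}[The collapse threshold]\label{thm:cutoff}
Let Assumption~\ref{ass} hold, let $\beta>0$, and let $f$ be a payoff.
\begin{enumerate}
\item Suppose that $\alpha\beta>c_*$. For every $\delta>0$ there is $M=M(\alpha,\beta,\delta)$ such that no cutoff system exists on $[0,T]$ when
\[
T>(1+\delta)\,b/\beta+M.
\]
A cutoff system does exist when $T<(m_0-\alpha)/\beta$.
\item Suppose that $\alpha\beta\le c_*$. For every $\gamma<\gamma_+$ there is $M$, independent of $T$, such that every cutoff system on $[0,T]$ satisfies $\EE[f(X_T)]\le Me^{-\gamma T}$.
\item Suppose that $\alpha\beta\le c_*$ and $\mu_0=\nu_{\ell_+}$, or that $\alpha\beta<c_*$ and $\operatorname{supp}\mu_0\subset[\ell_+,\infty)$. Then cutoff systems exist on every horizon, and
\[
\lim_{T\to\infty}\frac1T\log V_f^{\mathrm{cut}}(T)=-\gamma_+.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:QSD}, the law $\nu_{\ell_+}$ satisfies Assumption~\ref{ass}. Item 3 therefore shows that neither $c_*$ in item 1 nor $\gamma_+$ in item 2 can be improved.

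\subsection{Comparison in hazard-rate order}
Let $\xi,\bar\xi\ge0$ be random variables with tails $G(x)=\PP[\xi>x]$ and $\bar G(x)=\PP[\bar\xi>x]$, where $G(0),\bar G(0)>0$. We write $\xi\preceq\bar\xi$ if
\[
G(y)\,\bar G(x)\le G(x)\,\bar G(y),\qquad0\le x\le y.
\]
This relation depends only on the laws conditioned on being positive. Taking $x=0$ shows that these conditional laws are then stochastically ordered. Also, $\xi\preceq\bar\xi$ holds whenever $\xi\le\ell\le\bar\xi$ for a constant $\ell$.

\begin{lemma}[One-step comparison]\label{lem:onestep}
Suppose that $\xi\preceq\bar\xi$.
\begin{enumerate}
\item If $0<\kappa\le\bar\kappa\le\infty$, then $\xi\wedge\kappa\preceq\bar\xi\wedge\bar\kappa$.
\item If the uncharged processes $Z,\bar Z$ start from $\xi,\bar\xi$, then for every $t>0$,
\[
Z_t\preceq\bar Z_t\qquad\text{and}\qquad\PP[Z_t>0\mid\xi>0]\le\PP[\bar Z_t>0\mid\bar\xi>0].
\]
\end{enumerate}
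\end{lemma}

\begin{proof}
A cap at $\kappa$ multiplies the tail by $\bone_{[0,\kappa)}$, which gives item 1.

For item 2, put $W_s:=B_s-\beta s$. For $x\ge0$, we have $Z_t>x$ exactly when $\xi>\max\{x-W_t,-\min_{s\le t}W_s\}$. By time reversal, this maximum has the law at time $t$ of a Brownian motion with drift $+\beta$, started at $x$ and reflected at $0$. Let $g_t(x,y)$ be the transition density of that process; it is continuous and positive on $[0,\infty)^2$. The tail of $Z_t$ is then
\begin{equation}\label{eq:dual}
Q_tG(x):=\int_0^\infty g_t(x,y)G(y)\,dy.
\end{equation}
For a strong Markov process on an interval with continuous paths, the theorem of Karlin and McGregor~\cite{KM} gives $g_t(x,v)g_t(y,w)\ge g_t(x,w)g_t(y,v)$ whenever $x\le y$ and $v\le w$. Hence, for $x\le y$,
\begin{align*}
&Q_tG(x)\,Q_t\bar G(y)-Q_tG(y)\,Q_t\bar G(x)\\
&\qquad=\iint_{v<w}\big[g_t(x,v)g_t(y,w)-g_t(x,w)g_t(y,v)\big]\big[G(v)\bar G(w)-G(w)\bar G(v)\big]\,dv\,dw\ge0.
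\end{align*}
The last assertion follows by applying $Q_t$ at $x=0$ to the inequality $G/G(0)\le\bar G/\bar G(0)$.
\end{proof}

\begin{lemma}[Comparison of reflected processes]\label{lem:comparison}
Let $X,\bar X$ be reflected at boundaries $\Lambda\le\bar\Lambda$, with bounded positive initial states $X_0\preceq\bar X_0$. Then $p_t/\bar p_t$ is non-increasing. Moreover, the law of $X_t$ given $\tau>t$ is stochastically dominated by that of $\bar X_t$ given $\bar\tau>t$.
\end{lemma}

\begin{proof}
If both boundaries are infinite outside a finite set, iterate Lemma~\ref{lem:onestep}. In general, fix $t$ and choose increasing finite sets $F_n\subset[0,t]$ such that, for each of the two boundaries, the graph over $\bigcup_nF_n$ is dense in the graph over $[0,t]$. Replace both boundaries by $\infty$ outside $F_n$. The new boundaries are ordered and converge to the original ones, so Lemma~\ref{lem:stability} with horizon $t$ gives both claims.
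\end{proof}

\subsection{A bound on the support}
We now use the balance constraint. The next lemma says that a thin upper tail is taxed away in a fixed time if defaults occur at a steady rate.

\begin{lemma}[Removal of a thin tail]\label{lem:support}
Let $x_0,\gamma,d,t_0>0$ and $\varepsilon\in(0,\alpha)$ satisfy
\begin{equation}\label{eq:barrier}
\frac{\varepsilon}{d^2}+\frac{\varepsilon}{t_0}<\gamma(\alpha-\varepsilon).
\end{equation}
Consider a cutoff system on $[0,T]$ such that, for $t\in[s,T]$, the function $e^{\gamma t}p_t$ is non-increasing and $C(t,x_0)\le\varepsilon p_t$. Then $X_t\le x_0+d$ almost surely for every $t\in[s+t_0,T]$.
\end{lemma}

\begin{proof}
\emph{Step 1: The equation for the augmented call function.}
By \eqref{eq:balance} and the continuity of $p$, the map $t\mapsto X_t$ is continuous in $L^1$. So $C$ is jointly continuous. We claim that $H:=C-\alpha p$ is smooth on the open set $\{C>0\}\cap((0,T)\times(0,\infty))$ and satisfies there
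\begin{equation}\label{eq:H}
\partial_tH=\tfrac12\partial_{xx}H+\beta\partial_xH.
\end{equation}
Every point of this set lies in an open rectangle $J\times(0,a)$ with $C(\cdot,a)>0$ on $J$. Then $\Lambda>a$ on $J$, and by \eqref{eq:flat} the measure $dL$ on $J$ is carried by $\{X_t\ge a\}$. For $\eta\in C_c^\infty((0,a))$, put $F(y):=\int(y-x)^+\eta(x)\,dx$. This function vanishes near $0$ and is affine with slope $\int\eta$ on $[a,\infty)$. It\^o's formula, including any jumps, gives for $t<t'$ in $J$
\[
\EE[F(X_{t'})]-\EE[F(X_t)]=\int_t^{t'}\EE\big[\tfrac12F''(X_v)-\beta F'(X_v)\big]\,dv-\alpha(p_t-p_{t'})\int\eta.
\]
Since $\EE[F^{(j)}(X_v)]=\int C(v,x)\eta^{(j)}(x)\,dx$ for $j=0,1,2$, this is the weak form of \eqref{eq:H}. Interior parabolic regularity proves the claim.

\emph{Step 2: The barrier.}
By shifting $s$, it suffices to treat the time $s+t_0\le T$. On $[s,s+t_0]\times[x_0,x_0+2d]$, put $c:=C/p$, so that $c\le\varepsilon$, and
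\[
w(t,x):=\frac{\varepsilon(x_0+d-x)^2}{d^2}+\frac{\varepsilon(s+t_0-t)}{t_0}.
\]
We show that $c\le w$. This gives $C(s+t_0,x_0+d)=0$, as required.

The inequality holds on the parabolic boundary, where $w\ge\varepsilon$. If it fails somewhere, then for some $t'<s+t_0$ the function $c-w$ has a positive maximum over $[s,t']\times[x_0,x_0+2d]$. It is attained at a point $(t_1,x_1)$ with $t_1>s$, with $x_1$ interior, and with $C(t_1,x_1)>0$. At this point $\partial_{xx}c\le2\varepsilon/d^2$. Since call functions are non-increasing, \eqref{eq:H} gives
\[
\partial_tH(t_1,x_1)\le p_{t_1}\varepsilon/d^2.
\]
For small $h>0$, maximality gives $c(t_1-h,x_1)\le c(t_1,x_1)+\varepsilon h/t_0$, and by hypothesis $p_{t_1-h}\ge e^{\gamma h}p_{t_1}$. As $-H=p(\alpha-c)$, we obtain
\[
-H(t_1-h,x_1)\ge e^{\gamma h}p_{t_1}\big(\alpha-c(t_1,x_1)-\varepsilon h/t_0\big),
\]
with equality at $h=0$. Therefore
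\[
\partial_tH(t_1,x_1)\ge p_{t_1}\big(\gamma(\alpha-\varepsilon)-\varepsilon/t_0\big).
\]
The two bounds contradict \eqref{eq:barrier}.
\end{proof}

\subsection{Collapse and the upper bound on survival}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}, items 1 and 2]
The existence statement in item 1 is Proposition~\ref{prop:existence}. Fix $\delta>0$ and put $k:=\beta/(1+\delta)$. Call $\ell\in(0,\infty)$ a \emph{ceiling} if there is a delay $s(\ell)\ge0$, depending only on $\alpha,\beta,\delta,\ell$, with the following property. For every initial law in Assumption~\ref{ass}, every $T$, and every cutoff system on $[0,T]$,
\[
X_t\le\ell\quad\text{almost surely, whenever }b/k+s(\ell)\le t\le T.
\]
Any number larger than a ceiling is a ceiling. Let $\ell_*$ be the infimum of all ceilings.

\emph{Step 1: Ceilings exist.}
Apply Lemma~\ref{lem:comparison} with $\bar X_0=b$ and $\bar\Lambda=\infty$, and let $t\ge b/k$. By \eqref{eq:density}, the density of $\bar X_t$ divided by $e^{-\beta y}\sinh ky$ is decreasing in $y$. Hence the law of $X_t$ given survival is stochastically dominated by the law with density proportional to $e^{-\beta y}\sinh ky$. That law has a finite mean, so there is $x_0=x_0(\alpha,\beta,\delta)$ with $C(t,x_0)\le\frac\alpha2p_t$.

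The density of $\bar\tau$ is $j(t)=b(2\pi t^3)^{-1/2}e^{-(b-\beta t)^2/(2t)}$. For $t\ge b/k$ it satisfies $(\log j)'\le-\gamma_0$, where $\gamma_0:=(\beta^2-k^2)/2>0$. Thus $e^{\gamma_0t}\bar p_t=\int_0^\infty e^{\gamma_0t}j(t+v)\,dv$ is non-increasing on this range, and so is $e^{\gamma_0t}p_t$. Lemma~\ref{lem:support}, with $\varepsilon=\alpha/2$ and with $d,t_0$ large, provides a ceiling.

\emph{Step 2: Improving a ceiling.}
Let $\ell$ be a ceiling, and consider a cutoff system with $s:=b/k+s(\ell)<T$. By right-continuity, almost surely $X\le\ell$ throughout $[s,T]$. So $X$ does not change if we replace $\Lambda$ by $\Lambda\wedge\ell$ on $[s,T]$. Condition on $\tau>s$ and restart at time $s$. Compare with the process $\bar X$ started at $\ell$ and reflected at the constant $\ell$. Lemma~\ref{lem:comparison} shows that, for $t\in[s,T]$,
\begin{equation}\label{eq:restart}
\frac{p_t}{\bar p_{t-s}}\ \text{ is non-increasing},\qquad\frac{C(t,x)}{p_t}\le\frac{\bar C(t-s,x)}{\bar p_{t-s}}.
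\end{equation}
Put $C_\ell(x):=\int(y-x)^+\nu_\ell(dy)$, and let $x_0>0$ satisfy $C_\ell(x_0)<\alpha$. Take any $\varepsilon\in(C_\ell(x_0),\alpha)$ and $\gamma\in(0,\gamma(\ell))$. By \eqref{eq:restart} and Lemma~\ref{lem:QSD}, the hypotheses on the system in Lemma~\ref{lem:support} hold after a further delay that does not depend on the system. Thus $x_0+d$ is a ceiling whenever $\varepsilon/d^2<\gamma(\alpha-\varepsilon)$. Optimizing over $\varepsilon$, $\gamma$ and $d$ gives
\begin{equation}\label{eq:improve}
\ell_*\le x_0+\bigg(\frac{C_\ell(x_0)}{\gamma(\ell)\,(\alpha-C_\ell(x_0))}\bigg)^{1/2}.
\end{equation}

\emph{Step 3: Either $\ell_*=0$ or $A(\ell_*)\ge\alpha$.}
Suppose that $\ell_*>0$. Take $x_0=\ell_*-z$ with $z>0$ small, and let $\ell\downarrow\ell_*$ in \eqref{eq:improve}. We obtain
\[
\gamma(\ell_*)\big(\alpha-C_{\ell_*}(\ell_*-z)\big)z^2\le C_{\ell_*}(\ell_*-z).
\]
By \eqref{eq:QSD}, $C_{\ell_*}(\ell_*-z)=\gamma(\ell_*)A(\ell_*)z^2+o(z^2)$. Dividing by $z^2$ and letting $z\downarrow0$ gives $\alpha\le A(\ell_*)$.

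\emph{Step 4: Conclusion.}
If $\alpha\beta>c_*$, then $A<\alpha$ everywhere. So $\ell_*=0$, and $\alpha/2$ is a ceiling. Put $s:=b/k+s(\alpha/2)$ and consider a cutoff system with $T>s$. Then $r_s\le-\alpha p_s/2$. By \eqref{eq:resource}, $-\alpha p_T\le r_T\le r_s$, so $p\ge p_s/2$ on $[s,T]$. Using \eqref{eq:resource} again,
\[
-\alpha p_s\le r_T\le-\tfrac12\alpha p_s-\tfrac12\beta(T-s)p_s .
\]
Since $p_s>0$, this gives $T\le s+\alpha/\beta$ and proves item 1.

If $\alpha\beta\le c_*$, Step 3 gives $\ell_*\le\ell_+$. Given $\gamma<\gamma_+$, choose $\ell>\ell_+$ with $\gamma(\ell)>\gamma$. Then $\ell$ is a ceiling. For $T>s:=b/k+s(\ell)$, \eqref{eq:restart} and Lemma~\ref{lem:QSD} yield
\[
\EE[f(X_T)]\le f(\ell)\,p_T\le f(\ell)\,\bar p_{T-s}\le Me^{-\gamma T}.
\]
For $T\le s$, use $\EE[f(X_T)]\le f(m_0)$ and enlarge $M$.
\end{proof}

\subsection{Sharpness of the threshold and of the rate}

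\begin{lemma}[A lower bound on the discrete cutoffs]\label{lem:floor}
Let Assumption~\ref{ass} hold and fix $T$. If $A(\ell)>\alpha$ and $X_0\ge\ell$, then for all large $N$ the levels $\kappa_1,\dots,\kappa_N$ exist and are at least $\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: A discrete quasi-stationary law.}
Consider the process that is capped at the fixed level $\ell$ at all multiples of $\Delta$. By \eqref{eq:dual}, one step acts on its tail through the kernel $g_\Delta$ restricted to $[0,\ell]^2$. This kernel is continuous and positive. By Jentzsch's theorem (see \cite{Birkhoff}), the normalized iterates of the constant function $1$ converge uniformly to a positive eigenfunction, with eigenvalue $\lambda_\Delta$, say.

Started at $\ell$ and conditioned on survival, the process therefore converges along grid times to a law $\nu^\Delta$ on $(0,\ell]$. Started from $\nu^\Delta$, it survives one step with probability $\lambda_\Delta\in(0,1)$ and then again has conditional law $\nu^\Delta$. Define $A_\Delta$ so that the expected charge in this step is $A_\Delta(1-\lambda_\Delta)$. Summing over $N$ steps, this process satisfies $\EE[L_T]=A_\Delta q_T$.

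\emph{Step 2: $A_\Delta\to A(\ell)$.}
By Lemmas~\ref{lem:comparison} and~\ref{lem:QSD}, $\nu^\Delta$ stochastically dominates $\nu_\ell$. So any subsequential limit $\nu$ of $\nu^\Delta$ is carried by $(0,\ell]$. Couple the initial states so that they converge almost surely. The grid boundaries converge to the constant $\ell$. By Lemma~\ref{lem:stability}, the process started from $\nu$ and reflected at $\ell$ has conditional law $\nu$ at time $T$, and hence at all multiples of $T$. Lemma~\ref{lem:QSD} forces $\nu=\nu_\ell$. Passing to the limit in $\EE[L_T]=A_\Delta q_T$ proves the claim.

\emph{Step 3: Induction.}
Take $N$ so large that $A_\Delta>\alpha$, and let $\xi\sim\nu^\Delta$. Then $\xi\preceq X_0$. Suppose that the scheme \eqref{eq:scheme} has been run up to $t_n$ and that $\xi\preceq X^\Delta_{t_n}$. Item 2 of Lemma~\ref{lem:onestep} gives $p^\Delta_{t_{n+1}}\ge\lambda_\Delta p^\Delta_{t_n}$ and
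\[
\EE\big[(X^\Delta_{t_{n+1}-}-\ell)^+\big]\ge p^\Delta_{t_{n+1}}\frac{A_\Delta(1-\lambda_\Delta)}{\lambda_\Delta}\ge\alpha\big(p^\Delta_{t_n}-p^\Delta_{t_{n+1}}\big).
\]
So $\kappa_{n+1}$ exists and is at least $\ell$. Both items of Lemma~\ref{lem:onestep} and the invariance of $\nu^\Delta$ now give $\xi\preceq X^\Delta_{t_{n+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}, item 3]
By Lemma~\ref{lem:QSD}, the process $X^*$ started from $\nu_{\ell_+}$ and reflected at $\ell_+$ is a cutoff system on every horizon, and $\EE[f(X_T^*)]=e^{-\gamma_+T}\int f\,d\nu_{\ell_+}$. Together with item 2, this settles the first case.

In the second case, $A(\ell)>\alpha$ for all $\ell$ slightly below $\ell_+$. The discrete scheme does not depend on $\ell$, so Lemma~\ref{lem:floor} and Proposition~\ref{prop:existence} give a cutoff system on $[0,T]$ with $\Lambda\ge\ell_+$. Formula \eqref{eq:reflection} is monotone in $X_0$ and in $\Lambda$. Hence this system dominates $X^*$ when both are driven by the same Brownian motion, and we conclude in the same way.
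\end{proof}

\section{Charging the Poorest Banks}\label{sec:poor}
We still assume $\beta>0$. A natural competitor closes each bank when its reserve falls to $\alpha$, so that the bank pays for its own default. This is not admissible, because jumps to zero are forbidden. We imitate it by cutting weak banks to a tiny positive level, while keeping the balance exact at every instant.

Two operations preserve admissibility. We may split the population into parts that each satisfy \eqref{eq:balance} separately. We may also continue a system from a fixed time by an admissible system started from the conditional law of the survivors.

\subsection{Lotteries and controlled cascades}
Split the population at time zero into two groups, with initial sub-probability laws $\mu^1,\mu^2$. Fix $\varepsilon>0$ such that both give positive mass to $(\varepsilon,\infty)$. A \emph{lottery} is specified by two continuous non-decreasing functions $\phi^1,\phi^2:[0,T]\to[0,1]$ that vanish at $0$. Each bank holds an independent uniform variable $U$, and a bank of group $i$ is \emph{drawn} when $\phi^i$ first reaches $U$. Its reserve $x$ is then replaced by $x\wedge\varepsilon$. There are no other charges.

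\begin{lemma}[Balanced lotteries]\label{lem:lottery}
There is a lottery such that $\phi^2=0$ as long as $\phi^1<1$, and \eqref{eq:balance} holds up to and including the first time at which $\phi^2=1$. If there is no such time, it holds on $[0,T]$.
\end{lemma}

\begin{proof}
The functions $P_i(s):=\int\EE_x[(Z_s-\varepsilon)^+]\,\mu^i(dx)$ are continuous and positive on $[0,T]$. Every lottery satisfies $\EE[L_t]=\sum_i\int_0^tP_i\,d\phi^i$. Given a continuous non-decreasing $h$ with $h_0=0$, define
\[
\phi^1_t:=1\wedge\int_0^t\frac{dh_s}{P_1(s)},\qquad\widetilde h_t:=h_t-\int_0^tP_1\,d\phi^1,\qquad\phi_t^2:=1\wedge\int_0^t\frac{d\widetilde h_s}{P_2(s)}.
\]
This lottery exhausts group 1 first, and $\EE[L_t]=h_t$ until $\phi^2$ reaches $1$. Let $\Phi(h)_t:=\alpha\PP[\tau\le t]$ under this lottery. It suffices to find a fixed point of $\Phi$.

Let $M$ bound the density of the default time of $Z$ started at $\varepsilon$. A bank either defaults uncharged, at time $\tau^0$, or restarts from $\varepsilon$. Hence
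\[
0\le\Phi(h)_t-\Phi(h)_s\le\alpha\,\PP[s<\tau^0\le t]+\alpha M(t-s),\qquad s\le t.
\]
The functions that vanish at $0$ and obey these increment bounds form a compact convex subset of $C([0,T])$, which $\Phi$ maps into itself. On this set, $h\mapsto(\phi^1,\phi^2)$ is continuous in the uniform norm. Moreover,
\[
\PP[\tau\le t]=\sum_{i=1,2}\Big(\int_0^tF^i_t(s)\,d\phi^i_s+(1-\phi_t^i)F_t^i(t)\Big),
\]
where $F_t^i(s)$ is the mass of group $i$ that defaults by time $t$ if the whole group is drawn at time $s$. The function $F_t^i$ is continuous on $[0,t]$. So $\Phi(h)_t$ is continuous in $h$ for each $t$, and $\Phi$ is continuous by equicontinuity. Schauder's theorem gives a fixed point.
\end{proof}

The planner may collect only as much as defaults cost. However, closing a bank whose reserve is below $\alpha$ raises less than it costs, and so allows further closures. This chain reaction can be made as fast as we like.

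\begin{lemma}[Controlled cascade]\label{lem:cascade}
Let $\Delta,\eta>0$ and $0<\ell<\alpha$. If $X_0>0$ has a finite mean $m_0>\alpha+\beta\Delta$, there is an admissible system on $[0,\Delta]$ with $\PP[X_0\le\ell,\ \tau>\Delta]\le\eta$.
\end{lemma}

\begin{proof}
Put $\pi_1:=\PP[X_0\le\ell]<1$. Let group 1 be $\{X_0\le\ell\}$ if $\pi_1>0$, and split by a fair coin otherwise. Use Lemma~\ref{lem:lottery} on $[0,\Delta]$ with a small $\varepsilon<m_0-\alpha-\beta\Delta$. If $\phi^2$ first reached $1$ at some $t\le\Delta$, all banks would have been drawn. Since $Z$ is a supermartingale, this would give $m_t\le\varepsilon$, contrary to \eqref{eq:resource}. So the lottery is admissible on $[0,\Delta]$, and we may assume $\pi_1>0$.

Decrease $\eta$ so that $\varrho:=\alpha(1-\eta)/\ell>1$. Choose $n$ with $\varrho^n\PP[\tau^0\le\Delta/2]>1$, and put $h:=\Delta/(2n)$. Take $\varepsilon$ so small that $\PP_\varepsilon[\tau^0\le h]\ge1-\eta$. Suppose that $t\le\Delta-h$ and $\phi^1_t<1$. Since $P_1\le\ell\pi_1$, we have
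\[
\alpha q_t=\EE[L_t]\le\ell\pi_1\phi_t^1,\qquad\text{and hence}\qquad q_{t+h}\ge(1-\eta)\pi_1\phi^1_t\ge\varrho\,q_t.
\]
If $\phi^1_{\Delta-h}<1$, iteration gives $q_\Delta\ge\varrho^nq_{\Delta/2}>1$, which is absurd. So all of group 1 is drawn by time $\Delta-h$, and each of its banks defaults by time $\Delta$ with probability at least $1-\eta$.
\end{proof}

\begin{proposition}[Feasibility on every horizon]\label{prop:feasible}
If $X_0>0$ has a finite mean $m_0>\alpha$, there is an admissible system on $[0,T]$ for every $T$.
\end{proposition}

\begin{proof}
Let $\Delta=T/N$ be small, and put $t_n=n\Delta$, $\ell=\alpha-\Delta$ and $\eta=\Delta^2$. Apply Lemma~\ref{lem:cascade} to the survivors on successive intervals $[t_n,t_{n+1}]$. Their conditional mean at $t_n$ is $\alpha+r_{t_n}/p_{t_n}$, so the construction can continue whenever $r_{t_n}>\beta\Delta$. It therefore suffices to find $c>0$ such that, if the system has been built on $[0,t_n]$ with $n<N$, then
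\begin{equation}\label{eq:surplus}
r_{t_n}\ge c\,r_0-o(1).
\end{equation}
Here and below, $o(1)$ tends to zero with $\Delta$, uniformly in $n$.

There is $c\in(0,1)$ with $\EE_y[Z_T]\ge cy$ for all $y>0$. For $y\ge2\beta T$ this follows from $\EE_y[Z_T]\ge y-\beta T$. For smaller $y$ it follows from \eqref{eq:density} and $\sinh z\ge z$. Equivalently,
\begin{equation}\label{eq:lifetime}
\beta\,\EE_y[\tau^0\wedge T]\le(1-c)\,y.
\end{equation}
Put $J:=\lceil\Delta^{-1/2}\rceil$. For $n<J$, \eqref{eq:surplus} follows from $r_{t_n}\ge r_0-\beta t_n$. Assume now that $n\ge J$.

Let $E$ be the event that, for some $j<n$, the bank is in $(0,\ell]$ at time $t_j$ and is still alive at $t_{j+1}$. Then $\PP[E]\le N\eta=T\Delta$. Outside $E$, the events $\{0<X_{t_j}\le\ell\}$, $j<J$, are disjoint. Hence there is a deterministic $i<J$ with $\PP[0<X_{t_i}\le\ell]\le1/J+T\Delta$. For this $i$,
\begin{equation}\label{eq:goodtime}
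\EE[(X_{t_i}-\alpha)^+]=r_{t_i}+\EE\big[(\alpha-X_{t_i})^+\bone_{\{\tau>t_i\}}\big]\le r_0+o(1).
\end{equation}

Consider the uncharged path $v\mapsto X_{t_i}+Y_{t_i+v}-Y_{t_i}$, and let $\sigma$ be the first time at which it is at most $\alpha$. Let $\zeta$ be the further time it needs to complete an interval of length $\Delta$ during which it stays at least $\Delta$ below its value at $\sigma$. By the strong Markov property, the law of $\zeta$ depends only on $\Delta$ and $\beta$. Brownian motion with drift goes below its starting point immediately, so $\EE[\zeta\wedge T]=o(1)$.

The interval just described contains a grid time $t_j$. If $j<n$, the bank is then either dead or in $(0,\ell]$, and outside $E$ it is dead at $t_{j+1}$. In all cases,
\[
\tau\wedge t_n\le t_i+\sigma\wedge T+\zeta\wedge T+\Delta+T\bone_E.
\]
By \eqref{eq:lifetime} and \eqref{eq:goodtime}, $\beta\,\EE[\tau\wedge t_n]\le(1-c)r_0+o(1)$. Now \eqref{eq:surplus} follows from \eqref{eq:resource}.
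\end{proof}

\subsection{The order of the value function}

\begin{theorem}[The value under negative drift]\label{thm:value}
Let Assumption~\ref{ass} hold, let $\beta>0$, and let $f$ be a payoff. There is $M=M(\alpha,\beta,\mu_0,f)$ such that
\[
M^{-1}\,T^{-3/2}e^{-\beta^2T/2}\le V_f(T)\le M\,T^{-3/2}e^{-\beta^2T/2},\qquad T\ge1.
\]
\end{theorem}

\begin{proof}
Since $\sinh z\le ze^z$, the density \eqref{eq:density} is at most $t^{-3/2}e^{-\beta^2t/2}\,xe^{\beta x}\,ye^{-\beta y}$. Every admissible system has $X_T\le Z_T$, and $f$ has at most linear growth. This gives the upper bound.

For the lower bound, put $\ell:=(\alpha+m_0)/2$. Declare each bank with $X_0\ge m_0$ \emph{protected} with probability $\eta$, independently of everything else. Choose $\eta>0$, independently of $T$, so small that the unprotected banks still have conditional mean larger than $\alpha$. They follow a system from Proposition~\ref{prop:feasible}.

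A protected bank is not charged before the time $\sigma$ at which it reaches $\ell$. It then follows the system of Proposition~\ref{prop:feasible} with initial law $\delta_\ell$, driven by $B_{\sigma+\cdot}-B_\sigma$ and fresh uniform variables. These are independent of $\sigma$, so protected banks satisfy $\EE[L_t\mid\sigma]=\alpha\PP[\tau\le t\mid\sigma]$. The whole system is thus admissible, and
\[
\EE[f(X_T)]\ge f(\ell)\,\eta\,\PP[X_0\ge m_0]\;\PP_{m_0-\ell}[\tau^0>T].
\]
The lower bound follows from \eqref{eq:density} and $\sinh z\ge z$.
\end{proof}

Since $\gamma_+>\beta^2/2$, Theorems~\ref{thm:positive}, \ref{thm:cutoff} and~\ref{thm:value} give the following dichotomy.

\begin{corollary}[Range of the cutoff principle]
Fix $\alpha>0$, $\beta\in\RR$, a payoff $f$, and an initial law satisfying Assumption~\ref{ass}. Then $V_f(T)$ is attained by a cutoff system for every $T$ if and only if $\beta\le0$. If $\beta>0$, there is $c>0$ such that, for all large $T$, any cutoff system on $[0,T]$ has $\EE[f(X_T)]\le e^{-cT}V_f(T)$.
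\end{corollary}

\subsection{Collapse while almost every bank could survive}
The preceding results concern horizons at which few banks survive under any allocation. When $\alpha\beta$ is large, the rule can also fail at a horizon that almost every bank could reach.

\begin{theorem}[An avoidable collapse]\label{thm:example}
Let $0<\varepsilon\le1/100$, let $T=3\alpha/\beta$, and let
\[
\mu_0=\varepsilon\,\delta_{2\alpha}+\Big(1-\frac{9\varepsilon}{8}\Big)\delta_{(3+\varepsilon/4)\alpha}+\frac\varepsilon8\,\delta_{5\alpha}.
\]
If $\alpha\beta$ is large enough in terms of $\varepsilon$, then some admissible system has $p_T\ge1-2\varepsilon$, but no cutoff system exists on $[0,T]$.
\end{theorem}

\begin{proof}
Measure reserves in units of $\alpha$ and time in units of $\alpha/\beta$. Then a default costs $1$, the horizon is $3$, and $Y_t=X_0-t+\varsigma B_t$ with $\varsigma=(\alpha\beta)^{-1/2}$. We have $3-\varepsilon\le m_0\le3$ and $\EE[(X_0-3)^+]\le\varepsilon/2$. Call the three groups poor, middle and rich. Put $\eta:=\varepsilon/20$, and let $E$ be the event that $\varsigma B$ oscillates by at most $\eta$ on $[0,3]$. Take $\alpha\beta$ so large that $\PP[E^c]\le\eta$.

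\emph{A good allocation.}
The poor banks have mean $2>1$, so they can fund their own defaults by Proposition~\ref{prop:feasible}. For the others, use Lemma~\ref{lem:lottery} with cut level $1/2$ and with the rich banks as group 1. Suppose that $\phi^1$ reaches $1$. At that moment the charges total at least $\frac\varepsilon8(5-3-\frac12)=\frac{3\varepsilon}{16}$. Uncharged middle banks survive on $E$, so the defaults in these two groups total at most $\frac\varepsilon8+\eta<\frac{3\varepsilon}{16}$. This contradicts the balance. The middle banks are therefore never charged, the system is admissible, and $p_3\ge(1-\frac{9\varepsilon}8)(1-\eta)\ge1-2\varepsilon$.

\emph{No cutoff system.}
Suppose that one exists. By \eqref{eq:reflection},
\begin{equation}\label{eq:smallnoise}
\Big|\widehat X_t+t-X_0\wedge\min_{s\le t}(s+\Lambda_s)\Big|\le\eta\qquad\text{on }E,\quad t\le3.
\end{equation}
Let $t_1$ be the smaller of $2.7$ and the first time at which $q=0.1$. For $s\le t_1$, \eqref{eq:resource} gives $s+\Lambda_s\ge s+m_s\ge2.89$. By \eqref{eq:smallnoise}, middle and rich banks are alive at $t_1$ on $E$. So $q_{t_1}\le\varepsilon+\eta\le0.02$, and $t_1=2.7$. By \eqref{eq:resource} again,
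\[
p_3\ge-r_3\ge2.7\cdot0.98-2>\tfrac12.
\]
Hence $\{\tau>3\}\cap E$ has positive probability, and \eqref{eq:smallnoise} forces $s+\Lambda_s\ge3-\eta$ for all $s\le3$. Consequently $\tau\wedge3\ge X_0\wedge3-2\eta$ on $E$, and $\EE[\tau\wedge3]\ge\EE[X_0\wedge3]-5\eta$. Poor banks default by time $3$ on $E$, so $q_3\ge\varepsilon-\eta$. Altogether,
\[
m_3=m_0-\EE[\tau\wedge3]-q_3\le\frac\varepsilon2+6\eta-\varepsilon<0,
\]
which is impossible.
\end{proof}

\section{Further Directions}\label{sec:further}

\paragraph{The exact optimizer.}
For $\beta>0$, Theorem~\ref{thm:value} determines the value only up to a constant factor. We have not identified an optimal allocation, nor shown that one exists while jumps to zero are forbidden. The construction suggests a rule with two free boundaries that charges both the poorest and the richest banks.

\paragraph{Initial laws below the threshold.}
For $0<\alpha\beta\le c_*$, Theorem~\ref{thm:cutoff} gives sufficient conditions for cutoff systems to exist on every horizon, but it does not characterize the initial laws with this property. We also leave open the uniqueness and smoothness of cutoff systems for $\beta\ne0$.

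\appendix
\section{Appendix}
\subsection*{Stability of reflection}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $\rho>0$ be a common lower bound for the boundaries, and let $\Gamma$ be the epigraph of $\Lambda$. Since $\widehat X_0=X_0\wedge\Lambda_0>0$, we have $\tau>0$. By \eqref{eq:flat}, $K$ is constant near $\tau$ on $\{\tau\le T\}$. So on $\{\tau=t\}$ we have $\widehat X_s+Y_t-Y_s=0$ for some rational $s<t$. This event is null, and hence $p$ is continuous. By the strong Markov property, $\widehat X$ takes negative values immediately after $\tau$ on $\{\tau<T\}$.

Fix $t\le T$ and put $I_t:=\rho\wedge\min_{s\le t}\widehat X_s$. The minimum is attained because $\widehat X$ jumps only downward. By the previous paragraph, almost surely $I_t>0$ on $\{\tau>t\}$ and $I_t<0$ on $\{\tau\le t\}$. By \eqref{eq:reflection},
\[
I_t=\min\Big\{\rho,\ \min_{s\le t}Y_s,\ \min_{(v,y)\in\Gamma}\Big(y+\min_{v\wedge t\le s\le t}Y_s-Y_{v\wedge t}\Big)\Big\},
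\]
since points with $v>t$ contribute at least $\rho$. This expression is continuous in $(X_0,\Gamma)$. Thus $\bone_{\{\tau^n>t\}}\to\bone_{\{\tau>t\}}$ almost surely for each $t$, and so $\tau^n\wedge T\to\tau\wedge T$ almost surely. The monotone functions $p^n$ converge pointwise to the continuous function $p$, and hence uniformly.

Next, $K_t=\max\{(Y_s-y)^+:(s,y)\in\Gamma,\ s\le t\}$. Hausdorff convergence gives $K^n_T\to K_T$ and, whenever $s_n\to s>0$,
\[
K_{s-}\le\liminf_nK^n_{s_n}\le\limsup_nK^n_{s_n}\le K_s.
\]
The process $K$ is continuous at $\tau$, and it is almost surely continuous at each fixed $t$ outside a countable set. For those $t$, and for $t=T$, it follows that $L_t^n=K^n_{t\wedge\tau^n}\to L_t$ and $X^n_t=Y^n_{t\wedge\tau^n}-L_t^n\to X_t$ almost surely. All these variables are bounded by the integrable variable $\sup_n\max_{s\le T}|Y^n_s|$, so they also converge in $L^1$.
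\end{proof}

\end{document}
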